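# Exact Degeneracy Thresholds for Flexible Classifiers with Fairness Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with a relaxed fairness penalty can fail because the objective is unbounded below. Bendekgey & Sudderth gave a sufficient condition for this degeneracy by moving one weight at a time. We determine the exact multiplier at which degeneracy begins. For ReLU networks with three or more first-layer units, it has a closed form. For fixed features, degeneracy is decided by a linear program up to an explicit multiplier, and is NP-complete immediately beyond it. For high-dimensional random features, we prove a universal phase transition, as well as a sharp expansion that covers non-convex surrogates. The earlier bound can be infinite when the true threshold is zero, and for $d$ Gaussian noise features it is too large by a factor of order at least $\sqrt{d/\log d}$.

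## 1 Introduction

Classifiers that inform hiring, lending, or bail decisions are often required to treat protected groups similarly. *Demographic parity* (DP) asks for equal acceptance rates, while *equality of opportunity* (EO) asks for equal rates of one type of error [3]. These rates are discontinuous in the model parameters. Practitioners therefore replace them by surrogates, add the surrogate disparity to the loss, and raise its multiplier $\lambda$ until the classifier is fair enough.

Bendekgey & Sudderth [1] showed that this search can break down. Once $\lambda$ exceeds a computable value $\lambda^*$, a single weight can drive the objective to $-\infty$. They point out that their condition is sufficient but not necessary. A practitioner with $\lambda<\lambda^*$ thus cannot conclude that training is well posed.

We replace $\lambda^*$ by an exact threshold $\lambda_c$ (Theorem 1). We evaluate it for neural networks (Theorem 2), and locate the point at which it becomes hard to compute for fixed features (Theorem 3).

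Our most technical results give the value of $\lambda_c$ for $N$ random examples with $d$ features. When $d/N$ converges to a constant in $(0,1)$, we find its limit for linear surrogates, and for non-linear surrogates in an explicit range (Theorem 4). When $1\ll d\ll N$, we give sharp asymptotics for every surrogate (Theorem 5), with closed-form constants for noise features (Corollary 6).

## 2 Background: Fairness-Penalized Training

The data are $(\mathbf x_i,s_i,y_i)$, $i\le N$, with groups $s_i\in\{a,b\}$ and labels $y_i\in\{0,1\}$. Each fairness criterion compares two sets of examples. For DP these are $A=\{s=a\}$ and $B=\{s=b\}$. For EO they are $A=\{s=a,y=0\}$ and $B=\{s=b,y=0\}$. Let $p_A,p_B>0$ be their proportions. Set $c_i=1/p_A$ on $A$, $c_i=-1/p_B$ on $B$, and $c_i=0$ elsewhere. For scores $f_i=f_\theta(\mathbf x_i)$, the Lagrangian of [1] is

$$\mathcal L_{g,\lambda}(f)=\frac1N\sum_{i=1}^N\Big(\log(1+e^{f_i})-y_if_i+\lambda c_i\,g(f_i)\Big),\qquad 0\le\lambda<\infty. \tag{1}$$

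We call it *degenerate* if it is unbounded below over the model class. As in [1], the surrogate $g$ is continuous and non-decreasing, with finite limits $\delta^\pm=\lim_{r\to\pm\infty}g'(r)$. The *linear* surrogate [2] has $\delta^\pm=1$. The *ReLU* surrogate $\max(r,0)$ and the *log-sigmoid* surrogate $\log(1+e^r)$ have $\delta^-=0$, $\delta^+=1$.

### 2.1 Coordinate Tests for Degeneracy

Write $r_\pm=\max(\pm r,0)$. For large scores the loss behaves like $\ell_y(r)=r_+-yr$, and the surrogate like $\gamma(r)=\delta^+r_+-\delta^-r_-$. Define the predictive cost $L$, the surrogate gain $D$, and their balance:

$$L(f)=\frac1N\sum_i\ell_{y_i}(f_i),\qquad D(f)=-\frac1N\sum_i c_i\gamma(f_i),\qquad H_\lambda=L-\lambda D. \tag{2}$$

Suppose $f_\theta(\mathbf x)=\mathbf w^T\Phi(\mathbf x)$. The thresholds in Theorems 1–2 of [1], and their extensions to signed features in Theorems 4–5 there, are the ratios $L(f)/D(f)$ at signed coordinate vectors $\mathbf w$ with $D(f)>0$. We write $\lambda^*$ for the smallest such ratio, with $\lambda^*=\infty$ if there is none.

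### 2.2 Other Related Work

**Gaps Between Surrogates and Fairness.** Lohaus et al. [4] show that relaxed constraints may hold for unfair classifiers. Yao et al. [5] bound the gap between surrogate and true disparity, and study the variance of unbounded surrogates. To our knowledge, no later work has sharpened the degeneracy thresholds of [1].

**Consistency.** Song et al. [6] characterize Fisher consistency of fairness-aware losses, and illustrate numerically how the multiplier affects well-posedness. Their theory minimizes a population risk separately at each input. Theorem 2 uses a similar pointwise decomposition, while Theorems 3–5 concern classes that couple the scores.

**Over-Parameterization.** Veldanda et al. [7] find that fairness penalties can become inactive for models that interpolate the data. The failure in Theorem 2 needs only three hidden units.

## 3 An Exact Threshold for Degeneracy

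### 3.1 Necessary and Sufficient Conditions

Let $\mathcal F\subseteq\mathbb R^N$ be the set of score vectors the model can produce. We assume it is closed under positive scaling, as holds whenever the last layer is linear. Define

$$\lambda_c=\inf\{L(f)/D(f):\ f\in\mathcal F,\ D(f)>0\},\qquad \inf\emptyset=\infty. \tag{3}$$

Equivalently, $\lambda\le\lambda_c$ if and only if $H_\lambda\ge0$ on $\mathcal F$. All proofs appear in the supplement.

**Theorem 1** (Exact degeneracy for DP and EO).

*(1) If $\lambda>\lambda_c$, then $\mathcal L_{g,\lambda}$ tends to $-\infty$ linearly along a ray in $\mathcal F$.*

*(2) If $M=\sup|g-\gamma|<\infty$ and $\lambda\le\lambda_c$, then $\mathcal L_{g,\lambda}\ge-2\lambda M$ on $\mathcal F$.*

*(3) For any surrogate, if $L>0$ at every non-zero point of the closure of $\mathcal F$, then $\mathcal L_{g,\lambda}$ is bounded below for all $\lambda<\lambda_c$.*

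The linear, ReLU, hinge, log-sigmoid, and sigmoid surrogates all have $M<\infty$. For them, **degeneracy occurs if and only if $\lambda>\lambda_c$**. Since $\lambda_c\le\lambda^*$, case (1) covers every multiplier identified in [1]. The proof is a recession argument [8], like those behind classical existence results for logistic regression [9].

The two thresholds can be as far apart as possible. Take DP, the ReLU surrogate, and three examples

$$(\Phi,s,y)=((1,1),a,0),\quad((2,0),b,1),\quad((0,2),b,0).$$

The group means agree, so $\lambda^*=\infty$. Yet $\mathbf w=(1,-1)$ has $L=0$ and $D=1$, so $\lambda_c=0$.

Some hypothesis like those in (2) and (3) is needed. The surrogate $g=\operatorname{arsinh}$ has $\delta^\pm=0$ and $\lambda_c=\infty$. On the separable data $(-1,a,0),(1,b,1)$, its DP Lagrangian is still degenerate for every $\lambda>0$.

### 3.2 Degeneracy of Neural Networks

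Let $1_{\mathbf x}\in\mathbb R^N$ indicate the examples whose input equals $\mathbf x$.

**Theorem 2** (Degeneracy for learned features). *Consider a fully connected ReLU network with biases and at least three units in its first hidden layer.*

*(1) The infimum in (3) is unchanged if restricted to $f=\pm1_{\mathbf x}$. No class of functions of $\mathbf x$ has a smaller threshold.*

*(2) Suppose the inputs are distinct, all four pairs $(s,y)$ occur, and $\delta^++\delta^->0$. Then $\lambda_c=0$ for DP. For EO, $\lambda_c=0$ if $\delta^->0$, and $\lambda_c=p_B/\delta^+$ if $\delta^-=0$.*

*(3) With two or more hidden layers and $\lambda>\lambda_c$, the objective $\mathcal L_{g,\lambda}+\rho\|\theta\|^2$ is unbounded below for every $\rho\ge0$.*

*(4) Statement (1) can fail for a single hidden layer with two units.*

Theorem 3 of [1] bounds the coordinate thresholds for EO with $\delta^-=0$ below by $p_B/\delta^+$. Case (2) shows that this is the exact threshold of the whole network.

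### 3.3 Computing the Threshold

Now fix the features, so that $f_i=\mathbf w^T\Phi(\mathbf x_i)$. The $i$th summand of $NH_\lambda$ is piecewise linear in $f_i$, with left and right slopes

$$\alpha_i=-y_i+\lambda c_i\delta^-,\qquad \beta_i=1-y_i+\lambda c_i\delta^+. \tag{4}$$

All summands are convex exactly when $\lambda\le\lambda_{\rm cvx}$, where

$$\lambda_{\rm cvx}=\begin{cases}p_B/(\delta^+-\delta^-)&\text{if }\delta^+>\delta^-,\\ p_A/(\delta^--\delta^+)&\text{if }\delta^+<\delta^-,\\ \infty&\text{if }\delta^+=\delta^-.\end{cases}$$

The Lagrangian itself need not be convex in this range.

**Theorem 3** (Complexity of degeneracy).

*(1) $\min(\lambda_c,\lambda_{\rm cvx})$ is the value of the linear program*

$$\sup_{\lambda\ge0,\ \mathbf u\in\mathbb R^N}\ \lambda\quad\text{such that}\quad\alpha_i\le u_i\le\beta_i\ \text{ for all }i,\qquad\sum_iu_i\Phi(\mathbf x_i)=0. \tag{5}$$

*(2) Fix rational $\delta^+\ne\delta^-$ and rational $\epsilon>0$. For either criterion, deciding from rational data whether $\lambda_c<(1+\epsilon)\lambda_{\rm cvx}$ is NP-complete.*

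**Related Work: Zonotope Containment.** Testing the sign of $H_\lambda$ is a containment problem for zonotopes, which is hard in general [10, 11]. Our reduction from a cut problem is in the spirit of Froese et al. [11]. Case (2) adds that hardness starts immediately above $\lambda_{\rm cvx}$.

## 4 Degeneracy for High-Dimensional Features

We now draw examples independently. Let $\Phi(\mathbf x)\in\mathbb R^d$ be any deterministic invertible linear transform of $(\mathbf v,\mathbf z)$. The *signal* $\mathbf v\in\mathbb R^k$ has fixed dimension $k\ge0$, and may include an intercept. The *noise* $\mathbf z\in\mathbb R^{d-k}$ is independent of $(\mathbf v,s,y)$. The law of $(\mathbf v,s,y)$ is fixed, and satisfies three conditions:

- All four pairs $(s,y)$ have positive probability.
- $\mathbb E\|\mathbf v\|^2<\infty$.
- The labels are not separable: $\mathbb E\,\ell_y(\mathbf h^T\mathbf v)>0$ for all $\mathbf h\ne0$.

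This model includes Gaussian mixtures with shared covariance, and logistic models with Gaussian covariates.

Let $\pi_A,\pi_B$ be the probabilities of $A,B$. We write $\bar c,\bar\alpha,\bar\beta,\bar\lambda_{\rm cvx}$ for the earlier quantities with $\pi$ in place of $p$. Throughout, $G$ is an independent standard normal variable.

### 4.1 A Universal Phase Transition

For $0<\lambda<\bar\lambda_{\rm cvx}$, call a random variable $U=U(G,\mathbf v,s,y)$ *feasible* if $\bar\alpha\le U\le\bar\beta$ and $\mathbb E[U\mathbf v]=0$. This is the population version of (5). With $\sup\emptyset=0$, define

$$\kappa_c(\lambda)=\sup_{U\text{ feasible}}\frac{(\mathbb E[GU])^2}{\mathbb E[U^2]},\qquad \Lambda(\kappa)=\sup\{\lambda\in(0,\bar\lambda_{\rm cvx}):\kappa_c(\lambda)>\kappa\}. \tag{6}$$

**Theorem 4** (Degeneracy in proportional dimension). *Assume $\delta^++\delta^->0$ for DP, or $\delta^->0$ for EO. Let the entries of $\mathbf z$ be i.i.d. from a fixed symmetric law with variance one and finite fifth absolute moment. If $d/N\to\kappa\in(0,1)$, then*

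$$\min(\lambda_c,\lambda_{\rm cvx})\to\Lambda(\kappa)\quad\text{in probability.}$$

*In particular, $\lambda_c\to\Lambda(\kappa)$ whenever $\Lambda(\kappa)<\bar\lambda_{\rm cvx}$. This holds for all $\kappa$ if $\delta^+=\delta^-$, and otherwise for all $\kappa$ close enough to one.*

In the excluded cases $\mathbf u=0$ is feasible in (5) up to $\lambda_{\rm cvx}$, so $\lambda_c\ge\lambda_{\rm cvx}$ for every data set.

**Related Work: Existence of Maximum Likelihood Estimates.** Candès & Sur [12] found the ratio $d/N$ at which unpenalized logistic regression loses its minimizer, and Koriyama & Bellec [13] treat other convex losses. We follow the strategy of [12], which reduces the question to the statistical dimension of a cone [14], and we take universality from Oymak & Tropp [15]. The cone in [12] is a section of an orthant. Ours is generated by a section of a box that misses the origin and moves with $\lambda$.

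### 4.2 Sharp Asymptotics for Non-Convex Surrogates

Above $\lambda_{\rm cvx}$, convex duality no longer applies. For the ReLU and log-sigmoid relaxations of EO, all degeneracy occurs in this range. We can still determine $\lambda_c$ when $1\ll d\ll N$.

Summarize a unit weight vector by its signal part $\mathbf h$ and the norm $t$ of its noise part. Then $\omega=(\mathbf h,t)$ lies in $\Omega=\{\|\mathbf h\|^2+t^2=1,\ t\ge0\}$. Define

$$\bar L(\omega)=\mathbb E\,\ell_y(\mathbf h^T\mathbf v+tG),\qquad \bar D(\omega)=-\mathbb E\,\bar c\,\gamma(\mathbf h^T\mathbf v+tG),\qquad \eta=\max_{\Omega}\bar D/\bar L .$$

Here $\bar L>0$, and $\eta\ge0$ because $\bar D(0,1)=0$. The population threshold is $1/\eta$. Let $\Omega^*$ be the set of maximizers.

Put $\psi=-\bar c\,\gamma-\eta\,\ell_y$, and let $(G,G_q)$ be jointly standard normal with correlation $q$. Define

$$\xi_\omega(q)=\mathbb E\operatorname{Cov}\big(\psi(\mathbf h^T\mathbf v+tG),\ \psi(\mathbf h^T\mathbf v+tG_q)\ \big|\ \mathbf v,s,y\big), \tag{7}$$

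$$\mathcal E(\xi)=\inf_\zeta\ \frac12\Big(\xi'(0)\zeta(0)+\int_0^1\Big(\xi''(q)\zeta(q)+\frac1{\zeta(q)}\Big)dq\Big). \tag{8}$$

The infimum is over continuous, positive, concave, non-increasing $\zeta$ on $[0,1]$. Eq. (8) is the ground state energy of a spherical spin glass [16, 17].

**Theorem 5** (Degeneracy for arbitrary surrogates). *Let $\mathbf z$ be standard Gaussian, $d\to\infty$, and $d/N\to0$. For every surrogate and either criterion,*

$$\frac1{\lambda_c}=\eta+\sqrt{\frac dN}\left(\max_{\omega\in\Omega^*}\frac{\mathcal E(\xi_\omega)}{\bar L(\omega)}+o_P(1)\right).$$

For features with no signal, the constant is explicit.

**Corollary 6** (Degeneracy from noise alone). *In Theorem 5, take $k=0$, and let $V=1/\pi_A+1/\pi_B$. The limits below hold in probability.*

*(1) If $\delta^+=\delta^-=\delta>0$, then $\lambda_c\sqrt{Vd/N}\to1/(\delta\sqrt{2\pi})$.*

*(2) If $\delta^+\ne\delta^-$, let $\varphi\in(0,\pi/2)$ solve $\tan\varphi-\varphi=\frac\pi2\big(\frac{\delta^++\delta^-}{\delta^+-\delta^-}\big)^2$. Then*

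$$\lambda_c\sqrt{\frac{Vd}N}\to\frac1{|\delta^+-\delta^-|\,T},\qquad T=\frac{\sin\varphi}{\sqrt{\cos\varphi}}+\int_\varphi^{\pi/2}\sqrt{\cos r}\,dr.$$

*(3) In both cases, $\lambda_c/\lambda^*=O_P\big(\sqrt{(\log d)/d}\big)$.*

The limit is about $0.399$ for the linear surrogate, and about $0.569$ for ReLU and log-sigmoid.

**Related Work: Spin Glass Expansions.** Theorem 5 resembles the expansion of Dembo et al. [18] for cuts of random graphs, where a spin glass energy corrects a mean value. Our comparison uses the Lindeberg method for free energies [19]. The form of $T$ is that of [16, Prop. 2], which we verify for our singular covariance. Montanari & Zhou [20] study related non-convex problems in proportional dimension.

## 5 Analysis of Results

**Many Weak Features.** In Corollary 6 every classifier is exactly fair on the population, yet the training objective degenerates. No single feature differs much between the groups. Their sampling errors accumulate along a dense direction, which coordinate tests miss.

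**Smoothing and Weight Decay.** The ReLU and log-sigmoid Lagrangians are bounded for exactly the same multipliers. An $L_2$ penalty restores boundedness for fixed features, but not when two or more hidden layers are trained.

**Limitations.** Our results concern the global infimum, and we report no experiments. An optimizer may avoid a degenerate direction, and boundedness does not imply fairness. When $d/N\to\kappa>0$, we do not find the limit of $\lambda_c$ if it exceeds $\bar\lambda_{\rm cvx}$. Recent work on non-convex perceptrons [21, 22] suggests a route to that case.

## 6 Discussion

The coordinate bound of [1] is the restriction of an exact threshold to $2d$ directions. That threshold has a closed form for networks, a sharp computational boundary for fixed features, and precise limits for random features. For linear surrogates with fixed features, one linear program gives the whole range of multipliers for which training is bounded.

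# Supplement: Exact Degeneracy Thresholds for Flexible Classifiers with Fairness Surrogates

Below, $C,c>0$ are constants independent of $N$ and $d$. "With high probability" means with probability tending to one.

## A Thresholds for Arbitrary Data

**Proof of Theorem 1.** We have $0\le\log(1+e^r)-yr-\ell_y(r)\le\log2$. The limits of $g'$ give $g(r)-\gamma(r)=o(|r|)$. Hence

$$\mathcal L_{g,\lambda}(f)=H_\lambda(f)+o(\|f\|)\quad\text{as }\|f\|\to\infty. \tag{9}$$

(1) Choose $f\in\mathcal F$ with $H_\lambda(f)<0$. By homogeneity, $\mathcal L_{g,\lambda}(tf)/t\to H_\lambda(f)$.

(2) Since $N^{-1}\sum_i|c_i|=2$, we have $\mathcal L_{g,\lambda}\ge H_\lambda-2\lambda M\ge-2\lambda M$.

(3) Choose $\lambda<\lambda'<\lambda_c$. On $\mathcal F$,

$$H_\lambda=(1-\lambda/\lambda')L+(\lambda/\lambda')H_{\lambda'}\ge(1-\lambda/\lambda')L.$$

By compactness, $L(f)/\|f\|$ is bounded away from zero on $\mathcal F\setminus\{0\}$. Eq. (9) and continuity finish the proof. □

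**Proof of Theorem 2.** (1) The scores of any function $f$ of the input satisfy

$$H_\lambda(f)=\sum_{\mathbf x}|f(\mathbf x)|\,H_\lambda\big(\operatorname{sign}(f(\mathbf x))1_{\mathbf x}\big),$$

where the sum is over distinct inputs. So $H_\lambda\ge0$ for all functions once this holds for all $\pm1_{\mathbf x}$. It remains to show that the network realizes these vectors.

Choose an affine function $r$ with $r(\mathbf x)=0$ and $|r|\ge1$ at every other input. On the data,

$$(r+1)_+-2r_++(r-1)_+=1_{\mathbf x}.$$

This uses three first-layer units. The result is non-negative, so one unit with zero bias carries it through each later hidden layer. The output weights supply the sign.

(2) Each $\pm1_{\mathbf x}$ now involves one example. If $\delta^->0$, a negative score on an example of type $(a,0)$ has $L=0<D$ under both criteria. For DP with $\delta^+>0$, so does a positive score on an example of type $(b,1)$. For EO with $\delta^-=0$, only a positive score on type $(b,0)$ has $D>0$. It has $L=1/N$ and $D=\delta^+/(Np_B)$.

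(3) Take the network above for some $f=\pm1_{\mathbf x}$ with $H_\lambda(f)<0$, and multiply all parameters by $t$. With $n\ge2$ hidden layers, the scores become $t^{n+1}f$. The objective is $t^{n+1}(H_\lambda(f)+o(1))+O(t^2)$, which tends to $-\infty$.

(4) Use DP and the linear surrogate. At each scalar input $1,2,4,5$, place one example of each of the four types. At input $3$, place one example of type $(b,1)$. Then $1_3$ has ratio zero, and

$$NL(f)=2\sum_{x\ne3}|f(x)|+f(3)_-.$$

Suppose the two-unit class had threshold zero. It would contain unit vectors with $L\to0$, and these must converge to $1_3$. Their second differences at $2,3,4$ would eventually have signs $+,-,+$.

However, each unit contributes second differences of one sign, at no more than two adjacent positions. The two positive signs require both units, leaving none for the negative sign. □

**Proof of Theorem 3.** (1) The constraints force $\lambda\le\lambda_{\rm cvx}$. In that range,

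$$NH_\lambda(f)=\max_{\alpha_i\le u_i\le\beta_i}\ \mathbf w^T\sum_iu_i\Phi(\mathbf x_i).$$

This is the support function of a compact convex set. It is non-negative for all $\mathbf w$ exactly when that set contains zero.

(2) For membership in NP, guess the signs of the scores. The existence of $\mathbf w$ with those signs and $H_\lambda\le-1$ is then a linear feasibility problem.

For hardness, we reduce from deciding whether a graph on $\{1,\dots,n\}$, with edge set $E$, has a cut of size at least $K\ge1$. For $\mathbf w=(w_0,\dots,w_n)$, set

$$F(\mathbf w)=n\sum_{j=1}^n\big(|w_j-w_0|+|w_j+w_0|-2|w_0|\big)+(2K-1)|w_0|-\sum_{ij\in E}|w_i-w_j|.$$

The first term equals $2n\sum_j(|w_j|-|w_0|)_+$. All degrees are below $n$, so clipping each $w_j$ to $[-|w_0|,|w_0|]$ does not increase $F$. On this cube, the maximum of the convex edge sum is $2|w_0|$ times the maximum cut size. Thus $F$ takes a negative value exactly when a cut of size at least $K$ exists.

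Write $F(\mathbf w)=\sum_{\mathbf x\in X_+}|\mathbf w^T\mathbf x|-\sum_{\mathbf x\in X_-}|\mathbf w^T\mathbf x|$, padding the two lists with zero vectors to equal length. We use two groups of equal size and all labels $0$, so DP and EO coincide. At $\lambda=(1+\epsilon)\lambda_{\rm cvx}$, the difference $\beta_i-\alpha_i$ equals $2+\epsilon$ in one group and $-\epsilon$ in the other.

Give the first group the feature vectors $\pm\mathbf x/(2+\epsilon)$ for $\mathbf x\in X_+$. Give the second $\pm\mathbf x/\epsilon$ for $\mathbf x\in X_-$. Two examples of the same type with scores $\pm r$ contribute $(\beta_i-\alpha_i)|r|$. Therefore $NH_\lambda=F$. □

## B Thresholds in Proportional Dimension

An invertible transform of the features leaves $\mathcal F$ unchanged, so we take $\Phi=(\mathbf v,\mathbf z)$ and put $m=d-k$.

For a non-empty compact convex $K\subset\mathbb R^N\setminus\{0\}$ and a standard Gaussian vector $\mathbf G$, define the statistical dimension

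$$\operatorname{sdim}(K)=\mathbb E\Big(\max_{\mathbf u\in K}\frac{\mathbf G^T\mathbf u}{\|\mathbf u\|}\Big)_+^2 .$$

We use the following result [15, Thm. I]. Let $\Pi$ be an $m\times N$ matrix with entries distributed as in Theorem 4, and fix $\epsilon,\varrho\in(0,1)$. As $N\to\infty$, uniformly over $K$ with $\operatorname{sdim}(K)\ge\varrho N$,

$$P(0\in\Pi K)\to\begin{cases}0&\text{if }m\ge(1+\epsilon)\operatorname{sdim}(K),\\1&\text{if }m\le(1-\epsilon)\operatorname{sdim}(K).\end{cases} \tag{10}$$

We apply it to

$$K_N=\Big\{\mathbf u:\ \alpha_i\le u_i\le\beta_i,\ \ \sum_iu_i\mathbf v_i=0\Big\}.$$

Let $\lambda_v$ be the infimum of $\bar L(\mathbf h,0)/\bar D(\mathbf h,0)$ over $\mathbf h$ with positive denominator. This is the population threshold of the signal alone. Put $\lambda_0=\min(\lambda_v,\bar\lambda_{\rm cvx})$, which is positive by non-separability.

**Lemma 7** (Statistical dimension). *Under the assumptions of Theorem 4, let $0<\lambda<\lambda_0$. With high probability $K_N$ is non-empty and misses zero, and $\operatorname{sdim}(K_N)/N\to\kappa_c(\lambda)$ in probability. On $(0,\lambda_0)$, the function $\kappa_c$ takes values in $(0,1)$ and is strictly decreasing.*

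**Proof of Lemma 7.** If $\delta^->0$, then $\bar\alpha>0$ for type $(a,0)$. For DP with $\delta^+>0$, we have $\bar\beta<0$ for type $(b,1)$. Consequently every feasible $U$ has $c\le\mathbb EU^2\le C$. Almost surely, for large $N$,

$$cN\le\|\mathbf u\|^2\le CN\quad\text{for all }\mathbf u\in K_N. \tag{11}$$

*The population problem.* The argument of Theorem 1(3), with $\lambda<\lambda_v$, gives

$$\mathbb E\max_{\bar\alpha\le u\le\bar\beta}u\,\mathbf h^T\mathbf v=\bar L(\mathbf h,0)-\lambda\bar D(\mathbf h,0)\ge c\|\mathbf h\|. \tag{12}$$

For $t>0$, define the concave function

$$J_t(\mathbf h)=\mathbb E\min_{\bar\alpha\le u\le\bar\beta}\big\{(G-tu)^2-2u\,\mathbf h^T\mathbf v\big\}.$$

By (12), $J_t(\mathbf h)\le C(1+t^2)-2c\|\mathbf h\|$, so $J_t$ has a maximizer $\mathbf h_t$. The inner minimizer is unique. At $\mathbf h_t$ it equals

$$U_t=\text{the projection of }\ G/t+\mathbf h_t^T\mathbf v/t^2\ \text{ onto }[\bar\alpha,\bar\beta]. \tag{13}$$

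Uniqueness and dominated convergence give $0=\nabla J_t(\mathbf h_t)=-2\mathbb E[U_t\mathbf v]$, so $U_t$ is feasible. Every feasible $U$ satisfies

$$\mathbb E(G-tU)^2=\mathbb E\big[(G-tU)^2-2U\mathbf h_t^T\mathbf v\big]\ge J_t(\mathbf h_t),$$

with equality only if $U=U_t$ almost surely. Hence

$$Q(t):=\min_{U\text{ feasible}}\mathbb E(G-tU)^2=\max_{\mathbf h}J_t(\mathbf h).$$

Minimizing over $t$ first, and using the symmetry $G\mapsto-G$, shows that $\inf_{t\ge0}Q(t)=1-\kappa_c(\lambda)$.

*The sample problem.* Let $Q_N(t)=N^{-1}\inf_{\mathbf u\in K_N}\|\mathbf G-t\mathbf u\|^2$, which is infinite if $K_N$ is empty. The minimax theorem on the compact box gives $Q_N(t)=\sup_{\mathbf h}J_{t,N}(\mathbf h)$, where $J_{t,N}$ is the sample version of $J_t$.

The interval endpoints converge, so the strong law gives $J_{t,N}\to J_t$ pointwise. By concavity the convergence is locally uniform. Since $J_t$ tends to $-\infty$ as $\|\mathbf h\|\to\infty$, concavity also confines the maximizers to a fixed ball. Thus $Q_N(t)\to Q(t)$ almost surely for each $t>0$. In particular, $K_N$ is eventually non-empty.

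By (11), $\sqrt{Q_N}$ is $C$-Lipschitz and at least $ct-\|\mathbf G\|/\sqrt N$. The corresponding bounds hold for $\sqrt Q$. So the infimum of $Q$ is attained, and $\inf_tQ_N\to\inf_tQ$. Therefore

$$\frac1N\Big(\max_{\mathbf u\in K_N}\frac{\mathbf G^T\mathbf u}{\|\mathbf u\|}\Big)_+^2=\frac{\|\mathbf G\|^2}N-\inf_{t\ge0}Q_N(t)\to\kappa_c(\lambda).$$

Set the left side to zero when $K_N$ is empty or contains zero. It is bounded by the uniformly integrable $\|\mathbf G\|^2/N$, so it converges in $L^1$. Averaging over $\mathbf G$ proves the limit of $\operatorname{sdim}(K_N)/N$.

*Range and monotonicity.* Gaussian integration by parts in (13) gives

$$\mathbb E[GU_1]=P(\bar\alpha<G+\mathbf h_1^T\mathbf v<\bar\beta)>0.$$

So $\kappa_c(\lambda)>0$, and any minimizer $t$ of $Q$ is positive. Since $tU_t$ is bounded and $G$ is not, $\kappa_c(\lambda)<1$.

Let $0<\lambda'<\lambda$. By (4), multiplication by $\lambda'/\lambda$ maps the interval $[\bar\alpha,\bar\beta]$ at $\lambda$ into the interval at $\lambda'$, and the image omits one endpoint. Thus $U'=(\lambda'/\lambda)U_t$ is feasible at $\lambda'$. With $t'=t\lambda/\lambda'$, it achieves $\mathbb E(G-t'U')^2=1-\kappa_c(\lambda)$.

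By (13), the unique minimizer at $(\lambda',t')$ takes each endpoint value with positive conditional probability given $(\mathbf v,s,y)$. It therefore differs from $U'$, and $\kappa_c(\lambda')>\kappa_c(\lambda)$. □

**Proof of Theorem 4.** A feasible $U$ forces the left side of (12) to be non-negative for all $\mathbf h$. No feasible $U$ therefore exists for $\lambda>\lambda_v$, and $\Lambda(\kappa)\le\lambda_0$. The scaling in the last proof also shows that $\kappa_c$ is non-increasing on all of $(0,\bar\lambda_{\rm cvx})$.

Fix $0<\lambda<\lambda_0$. With high probability $\lambda<\lambda_{\rm cvx}$. By the proof of Theorem 3(1), we then have $\lambda\le\lambda_c$ exactly when $0\in\Pi K_N$, where $\Pi$ has columns $\mathbf z_i$. This matrix is independent of $K_N$, so (10) and Lemma 7 apply conditionally on $K_N$:

- If $\lambda<\Lambda(\kappa)$, then $\kappa_c(\lambda)>\kappa$. With high probability, $\lambda\le\min(\lambda_c,\lambda_{\rm cvx})$.
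- If $\Lambda(\kappa)<\lambda<\lambda_0$, strict monotonicity gives $\kappa_c(\lambda)<\kappa$. With high probability, $\lambda_c<\lambda$.

Now let $\lambda>\lambda_0$. If $\lambda>\bar\lambda_{\rm cvx}$, then $\lambda_{\rm cvx}<\lambda$ with high probability. If $\lambda>\lambda_v$, the law of large numbers at one fixed $\mathbf h$ gives $\lambda_c<\lambda$ with high probability. This proves the limit.

If $\delta^\pm=\delta$, every feasible $U$ has $|U-\lambda\delta\bar c|\le1$. Hence $|\mathbb E[GU]|\le1$, while $\mathbb EU^2\to\infty$ uniformly as $\lambda\to\infty$. So $\Lambda(\kappa)<\infty=\bar\lambda_{\rm cvx}$.

In general, fix $\lambda\in(0,\lambda_0)$. Then $\Lambda(\kappa)\le\lambda<\bar\lambda_{\rm cvx}$ for all $\kappa$ in the non-empty interval $(\kappa_c(\lambda),1)$. □

## C Thresholds for Non-Convex Surrogates

Let $\xi(q)=\sum_{p\ge1}a_p^2q^p$, with $a_p\ge0$ and $\xi'(1)<\infty$. Let $W_\xi$ be the centered Gaussian process on the unit sphere $\mathbb S^{m-1}$ with covariance $\xi(\mathbf e^T\mathbf e')$. Put $\mathcal E_m(\xi)=\mathbb E\max W_\xi/\sqrt m$.

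Chen & Sen [16, Thm. 1] prove that $\mathcal E_m(\xi)\to\mathcal E(\xi)$ for polynomial $\xi$. In their notation, $\zeta(q)=L-\int_0^q\alpha$. Their external field is deterministic. By rotation invariance and concentration of the Gaussian norm, our linear term is asymptotically equivalent to a field of strength $a_1$.

**Lemma 8** (Singular covariances). *For any two such series,*

$$|\mathcal E_m(\xi)-\mathcal E_m(\tilde\xi)|^2\le\sum_pp\,|a_p^2-\tilde a_p^2|. \tag{14}$$

*Moreover, $\mathcal E_m(\xi)\to\mathcal E(\xi)$.*

**Proof of Lemma 8.** The increments of $W_\xi$ have variance at most $\xi'(1)\|\mathbf e-\mathbf e'\|^2$. The Sudakov–Fernique inequality then gives $\mathcal E_m(\xi)\le\sqrt{\xi'(1)}$. Construct both processes from the same independent components, as $W_\xi=\sum_pa_pW_{q^p}$. Applying this bound to their difference, with $(a_p-\tilde a_p)^2\le|a_p^2-\tilde a_p^2|$, proves (14).

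The limit is trivial if $\xi=0$. Otherwise let $\xi_n\neq0$ be the truncation at degree $n$, and let $r_n=\xi'(1)-\xi_n'(1)\to0$. Every admissible $\zeta$ has $(1-q)\zeta(0)\le\zeta(q)\le\zeta(0)$. Hence

$$\xi_n'(0)\zeta(0)+\int_0^1\xi_n''\zeta\ge\zeta(0)\xi_n(1),\qquad\int_0^1(\xi''-\xi_n'')\zeta\le\zeta(0)r_n.$$

It follows that $\mathcal E(\xi_n)\le\mathcal E(\xi)\le(1+r_n/\xi_n(1))\,\mathcal E(\xi_n)$. Combine this with (14) and the polynomial case. □

**Lemma 9** (Extremes of the empirical process). *In the setting of Theorem 5, let $\psi=\psi_{s,y}$ be any four Lipschitz functions vanishing at zero, and define $\xi_\omega$ by (7). For $\omega\in\Omega$ and $\mathbf e\in\mathbb S^{m-1}$, let*

$$X(\omega,\mathbf e)=\sqrt{\frac Nm}\Big(\frac1N\sum_i\psi_{s_i,y_i}(\mathbf h^T\mathbf v_i+t\,\mathbf e^T\mathbf z_i)-\mathbb E\,\psi(\mathbf h^T\mathbf v+tG)\Big).$$

*Then $\sup|X|=O_P(1)$, the map $\omega\mapsto\mathcal E(\xi_\omega)$ is continuous, and*

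$$\sup_\omega\big|\max_{\mathbf e}X(\omega,\mathbf e)-\mathcal E(\xi_\omega)\big|\to0\quad\text{in probability.}$$

**Proof of Lemma 9.** *Centering.* Let $\mathcal V$ denote all the triples $(\mathbf v_i,s_i,y_i)$. The conditional mean of the $i$th summand given $\mathcal V$ does not depend on $\mathbf e$. It is Lipschitz in the finite-dimensional parameter $\omega$, with square-integrable constant $C(1+\|\mathbf v_i\|)$.

Such a class is Donsker [23, Ex. 19.7], so the average of these means is uniformly within $O_P(N^{-1/2})$ of its expectation. Up to a uniform error $O_P(m^{-1/2})$, we may replace $X$ by

$$X^0(\omega,\mathbf e)=(Nm)^{-1/2}\sum_iY_i(\omega,\mathbf e),$$

where $Y_i$ is the $i$th summand minus its conditional mean.

*Equicontinuity.* Given $\mathcal V$, the $Y_i$ are independent and centered. By Gaussian concentration, each $Y_i(\omega,\mathbf e)$ has sub-Gaussian norm at most $C$. An increment of the uncentered summand is bounded by

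$$C\big(\|\mathbf h-\mathbf h'\|\,\|\mathbf v_i\|+|(t\mathbf e-t'\mathbf e')^T\mathbf z_i|\big).$$

So $X^0$ has conditionally sub-Gaussian increments in the Euclidean metric, with constant $CR/\sqrt m$. Here $R^2=N^{-1}\sum_i(1+\|\mathbf v_i\|)^2$, and $\mathbb ER\le C$.

The index set has covering numbers at most $(C/r)^{m+k+1}$ at scale $r\le1$. Dudley's inequality [24, Cor. 2.2.8] gives $\mathbb E\sup|X^0|\le C$ and, for $\epsilon<1/2$,

$$\mathbb E\sup_{\|(\omega,\mathbf e)-(\omega',\mathbf e')\|\le\epsilon}|X^0(\omega,\mathbf e)-X^0(\omega',\mathbf e')|\le C\epsilon\sqrt{\log(1/\epsilon)}. \tag{15}$$

It now suffices to prove $\max_{\mathbf e}X^0(\omega,\mathbf e)\to\mathcal E(\xi_\omega)$ in $L^1$ for each fixed $\omega$. Indeed, (15) then gives continuity of the limit, and a finite net of $\Omega$ gives uniformity.

*Gaussian replacement.* Fix $\omega$ and condition on $\mathcal V$. By Hermite expansion, $Y_i$ has covariance $\xi_i(\mathbf e^T\mathbf e')$, where $\xi_i(q)=\sum_{p\ge1}a_{ip}^2q^p$. The Lipschitz property gives $\sum_ppa_{ip}^2\le C$.

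Let $W_i$ be independent Gaussian processes with these covariances, and put $\hat\xi=N^{-1}\sum_i\xi_i$. The process $(Nm)^{-1/2}\sum_iW_i$ has expected maximum $\mathcal E_m(\hat\xi)$. It also satisfies (15) in $\mathbf e$.

Take an $\epsilon$-net $\mathcal N$ of the sphere with at most $(3/\epsilon)^m$ points. Fix $\nu>0$ and put $\tau=\nu\sqrt{m/N}$, which is at most one for large $N$. The soft maximum

$$F_\nu(Y)=\frac1{\nu m}\log\sum_{\mathbf e\in\mathcal N}\exp\Big(\tau\sum_iY_i(\mathbf e)\Big)$$

is within $\nu^{-1}\log(3/\epsilon)$ of $\max_{\mathcal N}X^0$. The same holds for the Gaussian process.

Replace $Y_i$ by $W_i$ one index at a time. Let $\langle\cdot\rangle$ denote the average over $\mathcal N$ with weights proportional to the exponential of the other $N-1$ terms. These weights are independent of $Y_i$ and $W_i$. One replacement changes the conditional mean of $F_\nu$ by

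$$(\nu m)^{-1}\,\mathbb E\big[K_{W_i}(\tau)-K_{Y_i}(\tau)\big],\qquad K_Y(r)=\log\langle\exp(rY)\rangle.$$

We have $K_Y(0)=0$, $K_Y'(0)=\langle Y\rangle$, and $K_Y''(0)=\langle Y^2\rangle-\langle Y\rangle^2$. Their expectations agree for $Y_i$ and $W_i$, because the means and covariances agree.

The third derivative is a third central moment under the tilted weights. For $0\le r\le1$, Jensen's inequality gives $\langle\exp(rY)\rangle^{-1}\le\langle\exp|Y|\rangle$, so

$$|K_Y'''(r)|\le8\,\big\langle|Y|^3\exp|Y|\big\rangle\,\big\langle\exp|Y|\big\rangle .$$

Its expectation is at most $C$, by Cauchy–Schwarz, Jensen, and the uniform sub-Gaussian bounds. Taylor's theorem bounds the total change over all replacements by

$$CN\tau^3/(\nu m)=C\nu^2\sqrt{m/N}.$$

Letting $N\to\infty$, then $\nu\to\infty$, then $\epsilon\to0$, we obtain

$$\mathbb E\big[\max_{\mathbf e}X^0\,\big|\,\mathcal V\big]-\mathcal E_m(\hat\xi)\to0\quad\text{in }L^1.$$

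*Identifying the limit.* Each coefficient of $\hat\xi$ is an i.i.d. average whose mean is the corresponding coefficient $a_p^2$ of $\xi_\omega$. Its $L^1$ error tends to zero and is at most $2a_p^2$. Since $\sum_ppa_p^2<\infty$, dominated convergence and Lemma 8 give $\mathcal E_m(\hat\xi)\to\mathcal E(\xi_\omega)$ in $L^1$.

Finally, $\max_{\mathbf e}X^0$ is a $C/\sqrt m$-Lipschitz function of $(\mathbf z_1,\dots,\mathbf z_N)$. Its conditional variance is therefore at most $C/m$. □

**Proof of Theorem 5.** Write unit weight vectors as $\mathbf w=(\mathbf h,t\mathbf e)$, and put $\epsilon_N=\sqrt{m/N}$. Lemma 9 applied to $\ell_y$ gives $L=\bar L(\omega)+o_P(1)$ uniformly. So with high probability $L$ is bounded away from zero on the unit sphere, and

$$1/\lambda_c=\big(\max_{\|\mathbf w\|=1}D/L\big)_+ .$$

Applied to $|r|$, the lemma gives $\sup_{\mathbf w}N^{-1}\sum_i|f_i|=O_P(1)$. Also $\max_i|c_i-\bar c_i|=O_P(N^{-1/2})$. Replacing $c_i$ by $\bar c_i$ therefore changes $D$ by $o_P(\epsilon_N)$. With $X$ defined by $\psi=-\bar c\gamma-\eta\ell_y$, we have uniformly in $\mathbf w$

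$$\frac DL-\eta=\frac{\bar D(\omega)-\eta\bar L(\omega)+\epsilon_N\big(X(\omega,\mathbf e)+o_P(1)\big)}{\bar L(\omega)+o_P(1)}. \tag{16}$$

The continuous function $\bar D-\eta\bar L$ is non-positive and vanishes exactly on $\Omega^*$. Let $S=\max_{\Omega^*}\mathcal E(\xi_\omega)/\bar L(\omega)\ge0$.

For a lower bound, choose $\omega\in\Omega^*$ attaining $S$ and maximize over $\mathbf e$. By Lemma 9, the maximum of (16) is at least $\epsilon_N(S-o_P(1))$.

For an upper bound, fix $\epsilon>0$ and an open neighborhood of $\Omega^*$ on which $\mathcal E(\xi_\omega)/\bar L(\omega)<S+\epsilon$. Inside it, (16) is at most $\epsilon_N(S+\epsilon+o_P(1))$. Outside it, $\bar D-\eta\bar L$ is bounded above by a negative constant, so (16) is negative with high probability.

Thus $\max D/L=\eta+\epsilon_N(S+o_P(1))$. Since $\eta,S\ge0$, taking the positive part preserves this expansion. Lastly, $m/d\to1$. □

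**Proof of Corollary 6.** For $k=0$, the set $\Omega$ is the single point $t=1$. There $\eta=0$, $\bar L=1/\sqrt{2\pi}$, and $\mathbb E\bar c^2=V$. Gaussian integration by parts gives $\xi'(q)=V\,\mathbb E[\gamma'(G)\gamma'(G_q)]$. Using $\mathbb E[\operatorname{sign}G\operatorname{sign}G_q]=\frac2\pi\arcsin q$, we find

$$\xi'(q)=V\Big(\frac{(\delta^++\delta^-)^2}4+\frac{(\delta^+-\delta^-)^2}{2\pi}\arcsin q\Big),\qquad\xi''(q)=\frac{V(\delta^+-\delta^-)^2}{2\pi\sqrt{1-q^2}}.$$

(1) Here $\xi(q)=V\delta^2q$. A constant $\zeta$ is optimal in (8), so $\mathcal E(\xi)=\delta\sqrt V$. Apply Theorem 5.

(2) The point $q_0=\sin\varphi$ satisfies $\xi'(q_0)=q_0\xi''(q_0)$. The function $\xi'$ is convex, and its tangent at $q_0$ passes through the origin. So $\chi(q)=\xi'(q)-q\xi''(q_0)$ is non-negative, with $\chi(q_0)=0$. For admissible $\zeta$, integration by parts gives

$$\xi'(0)\zeta(0)+\int_0^{q_0}\big(\xi''(q)-\xi''(q_0)\big)\zeta(q)\,dq=-\int_0^{q_0}\chi\,\zeta'\ge0.$$

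Let $b(q)=\xi''(\max(q,q_0))$. The functional in (8) is therefore at least

$$\frac12\int_0^1\Big(b\zeta+\frac1\zeta\Big)\ge\int_0^1\sqrt b .$$

The function $\zeta=b^{-1/2}+\epsilon$ is admissible, because $(1-q^2)^{1/4}$ is concave and decreasing. It is constant on $[0,q_0]$, and attains this lower bound in the limit $\epsilon\to0$. Substituting $q=\sin r$ yields

$$\mathcal E(\xi)=\int_0^1\sqrt b=\sqrt{\frac V{2\pi}}\ |\delta^+-\delta^-|\ T.$$

Theorem 5 now gives the claim.

(3) After undoing the linear transform and normalizing, the signed coordinate vectors are $2d$ fixed unit vectors. At each of them, $L=1/\sqrt{2\pi}+o_P(1)$ uniformly.

Given the groups and labels, $D$ at a fixed unit vector has mean zero, because $\sum_ic_i=0$. It is sub-Gaussian with variance proxy $C(1/p_A+1/p_B)/N$. A union bound gives $1/\lambda^*=O_P\big(\sqrt{(\log d)/N}\big)$. Multiplying by $\lambda_c=O_P\big(\sqrt{N/d}\big)$ completes the proof. □
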